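# A SHORT PROOF OF THE OPTIMALITY OF CROSS-VALIDATED BANDWIDTHS FOR NONPARAMETRIC CONDITIONAL DISTRIBUTION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Li & Racine show that least-squares cross-validation selects asymptotically optimal bandwidths for kernel estimators of a conditional cumulative distribution function (CDF) with continuous and discrete covariates. Their argument involves U-statistics of order up to five and treats three estimators separately. We give a short proof that covers the three together and rests on two classical moment inequalities. As in the original proof, the data are i.i.d., the model is smooth with positive design density on the trimming set, the kernel satisfies a Hölder condition, and the limiting criterion has a unique minimizer. We obtain almost sure convergence over any shrinking search range that contains the optimal bandwidths and on which $nh_1\cdots h_q\to\infty$, however slowly. Under further independence, identification and kernel conditions, the same argument shows that irrelevant covariates are smoothed out.

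## 1. Introduction

Kernel estimators of a conditional CDF with mixed covariates were studied by Li & Racine (2008), who left the choice of bandwidths open. Lin, Li & Racine (henceforth LLR) settled it by leave-one-out cross-validation. Their main result, Theorem 2.2, states that the rescaled cross-validated bandwidths converge in probability to the constants that minimize the asymptotic integrated mean squared error (IMSE). It continues the work of Härdle & Marron (1985) and Hall, Li & Racine (2007) on regression and of Hall, Racine & Li (2004) on conditional densities.

Two things make the proof long. The estimator has a random denominator, which LLR control by a uniform convergence theorem and then expand. The expansion produces U-statistics of orders two to five, each of which must be decomposed and bounded uniformly in the bandwidths.

In this paper we avoid both steps. Because a CDF estimator is bounded, an exact identity removes the denominator, whether or not it is close to its mean. Three averages remain. One is the sum of two martingales, and the other two change very little when one observation is deleted. Only their means have to be computed, and this is the usual bias and variance calculation. The probabilistic part of the proof uses just two properties of the smoothed response, so it is carried out once for all three estimators.

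The ingredients have precedents. Passing from a polynomial grid of bandwidths to a continuum by high moments and Hölder continuity follows Härdle & Marron (1985), and Li (1987) uses high moments similarly for discrete families of linear smoothers. The ratio identity is standard and is a variant of LLR's (A.7). The deletion bound is a moment form of the inequality of Efron & Stein (1981); see Boucheron et al. (2005). Stability under deletion is applied to leave-one-out criteria by Celisse & Mary-Huard (2018) and Avelin & Viitasaari (2022). What we add is a bound of this kind that scales with the risk, and is therefore fine enough to locate the minimizer. The closest recent result we know is that of Lee et al. (2027). They treat $L$-fold cross-validation with one bandwidth and a Lipschitz kernel, and for regression they require $nh^d/\log n\to\infty$ in order to control the denominator.

Section 2 states LLR's main theorem in almost sure form and compares our hypotheses with theirs. Section 3 allows irrelevant covariates, and Section 4 concludes. The proofs occupy the two appendices and use none of LLR's results.

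## 2. Cross-Validated Bandwidths: Relevant Covariates

Let $x=(x^c,x^d)$ have $q\ge1$ continuous components and $r\ge0$ discrete components, the latter ranging over a finite set $S^d$ of integer vectors. Integrals over discrete variables are sums. Put $d_s(a,b)=|a-b|$ if the $s$th discrete variable is ordered and $d_s(a,b)=\mathbf I(a\ne b)$ if it is not. With $h_s>0$, $\lambda_s\in[0,1]$ and $0^0=1$, the product kernel is

$$k(x,x')=\prod_{s=1}^q w\Big(\frac{x_s^c-x_s'^c}{h_s}\Big)\prod_{s=1}^r\lambda_s^{d_s(x_s^d,x_s'^d)} .$$

We omit the usual factor $(h_1\cdots h_q)^{-1}$, which cancels from the estimator, and write $H=\prod_{s=1}^q\min(h_s,1)$.

The response $Y$ is continuous or takes values in $\{0,1,2,\dots\}$. Let $\mathbf I_j(y)=\mathbf I(Y_j\le y)$. LLR's three estimators correspond to

$$G_j(y)=\begin{cases}\mathbf I_j(y) & \text{in case (a)},\\ \int \mathbf I(Y_j+h_0v\le y)\,w(v)\,dv & \text{in case (b), } Y\text{ continuous},\\ \sum_{u=0}^y\lambda_0^{d_0(Y_j,u)} & \text{in case (c), } Y\text{ discrete}.\end{cases}$$

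Here $d_0$ is defined like $d_s$, and the response bandwidth $h_0$ or $\lambda_0$ lies in $[0,1/2]$. Let $\gamma$ collect all the bandwidths. The estimator of $F(y|x)=P(Y\le y\mid X=x)$ is

$$\hat F(y|x)=\frac{\sum_j k(x,X_j)G_j(y)}{\sum_j k(x,X_j)},\qquad 0/0=0,$$

and $\hat F_{-i}$ omits the $i$th observation. The criterion is

$$CV(\gamma)=\frac1n\sum_{i=1}^n\mathcal M(X_i)\int\{\mathbf I_i(y)-\hat F_{-i}(y|X_i)\}^2M(y)\,dy .$$

Let $CV_0$ be the same expression with $F$ in place of $\hat F_{-i}$; it does not depend on $\gamma$. Given a search range $\Gamma_n$, let $\hat\gamma$ be any point of $\Gamma_n$ at which $CV$ is within $C/n$ of its infimum, for a fixed constant $C$. (This tolerance also absorbs the factor $(n-1)/n$ in LLR's equation (7).) With $f$ the density of $X$, we abbreviate

$$\langle g\rangle=\iint g(y|x)f(x)\mathcal M(x)M(y)\,dx\,dy,\qquad IMSE(\gamma)=E\langle(\hat F-F)^2\rangle .$$

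**Condition 1.** *The pairs $(X_j,Y_j)$ are i.i.d. copies of $(X,Y)$. The weights $\mathcal M$ and $M$ are bounded, non-negative, and vanish outside compact sets $S$ and $\mathcal Y$. The density $f$ is bounded, and is positive on $S$. For $x^c$ in a neighborhood of the values occurring in $S$, and all values of the other variables, $f(x)$ and $F(y|x)$ are twice continuously differentiable in $x^c$, and jointly in $(x^c,y)$ if $Y$ is continuous.*

**Condition 2.** *The kernel $w$ is a bounded symmetric density with $\kappa_2=\int v^2w(v)\,dv<\infty$. For some $\alpha\in(0,1]$ and $C<\infty$, $|w(\rho v)-w(v)|\le C|\rho-1|^\alpha$ for all $v$ and all $\rho\in[1/2,2]$.*

The last requirement holds for every compactly supported Hölder continuous kernel, and also for the Gaussian kernel.

Our first result does not require the bandwidths to be small. For $x\in S$ let $\mu(x)=E\,k(x,X_1)$. Let $\beta(y|x)$ and $\sigma^2(y|x)$ be the mean and variance of $k(x,X_1)\{G_1(y)-F(y|x)\}/\mu(x)$, and put

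$$R(\gamma)=\Big\langle\beta^2+\frac{\sigma^2}{n-1}\Big\rangle,\qquad \zeta(\gamma)=\sup_{S\times\mathcal Y}\beta^2+\frac1{nH}.$$

**Theorem 2.1.** *Assume Conditions 1 and 2, and fix $c_0,c_1,\delta>0$. Let $\mathcal G_n$ be the set of $\gamma$ with $nH\ge1$, $\max_s h_s\le n^{c_1}$ and $\inf_S\mu\ge c_0H$. There is a constant $C$ such that, with probability one, for all large $n$ and all $\gamma\in\mathcal G_n$,*

$$|CV(\gamma)-CV_0-R(\gamma)|\le C\zeta\,(nH)^{-1/2}+n^\delta(\zeta/n)^{1/2}.\tag{1}$$

*Moreover, $|E\{CV(\gamma)-CV_0\}-R(\gamma)|\le C\zeta\,(nH)^{-1/2}$ on $\mathcal G_n$.*

To describe $R$ for small bandwidths, let

$$z=(z_0,h_1^2,\dots,h_q^2,\lambda_1,\dots,\lambda_r),\qquad B=(B_0,B_{11},\dots,B_{1q},B_{21},\dots,B_{2r}).$$

In case (a) the entries $z_0$ and $B_0$ are absent. In case (b), $z_0=h_0^2$ and $B_0=\frac{\kappa_2}2\partial^2F/\partial y^2$. In case (c), $z_0=\lambda_0$ and $B_0=\sum_{u=0}^yP\{d_0(Y,u)=1\mid X=x\}$. (This equals the expression printed by LLR when the response kernel is the unordered one.) With subscripts on $F$ and $f$ denoting derivatives in $x_s^c$, the other entries are

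$$B_{1s}=\frac{\kappa_2}2\Big(F_{ss}+\frac{2f_sF_s}f\Big),\qquad B_{2s}=\sum_u\{F(y|x^c,u)-F(y|x)\}\frac{f(x^c,u)}{f(x)},$$

where $u\in S^d$ differs from $x^d$ only in component $s$, and $d_s(u_s,x_s^d)=1$. Finally let $\Sigma=(\int w^2)^qF(1-F)/f$, $A=\langle BB^\top\rangle$ and $V=\langle\Sigma\rangle$, and define

$$CV_L(\gamma)=z^\top Az+\frac V{nH},\qquad \chi(t)=t^\top At+\frac V{(t_1\cdots t_q)^{1/2}} .$$

The vector $t$ is indexed like $z$ and ranges over $\mathcal T=\{t\ge0:t_1\cdots t_q>0\}$.

**Condition 3.** *The set $\Gamma_n$ is non-random. Uniformly on it, all bandwidths tend to zero and $nh_1\cdots h_q\to\infty$.*

**Condition 4.** *The function $\chi$ has a unique minimizer $t^0$ on $\mathcal T$, and $\Gamma_n$ contains a point $\gamma_n^*$ with $n^{2/(4+q)}z(\gamma_n^*)\to t^0$.*

We can now state the main result.

**Theorem 2.2.** *Under Conditions 1–4, the following hold with probability one in each of the cases (a), (b) and (c). Uniformly on $\Gamma_n$,*

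$$CV(\gamma)-CV_0=\{1+o(1)\}\,CV_L(\gamma),\tag{2}$$

*and*

(i) $n^{1/(4+q)}\hat h_s\to a_s^0=(t_s^0)^{1/2}>0$ *for* $s=1,\dots,q$;

(ii) $n^{2/(4+q)}\hat\lambda_s\to b_s^0=t^0_{q+s}\ge0$ *for* $s=1,\dots,r$;

(iii) $n^{1/(4+q)}\hat h_0\to a_0^0=(t_0^0)^{1/2}\ge0$ *in case (b)*;

(iv) $n^{2/(4+q)}\hat\lambda_0\to b_0^0=t_0^0\ge0$ *in case (c)*.

*Furthermore, $IMSE(\hat\gamma)/\inf_{\Gamma_n}IMSE\to1$.*

Parts (i)–(iv) are LLR's Theorem 2.2, with almost sure convergence in place of convergence in probability. Equation (2) is the expansion in their Theorem 2.1, whose additional terms of order $h_0/(nH)$ and $\lambda_0/(nH)$ belong to the remainder.

LLR display their theorem under their conditions (C1)–(C3) alone. However, they prove it as a special case of their Theorem 3.1, which also assumes their (16), (19) and (B.10), and their expansions require $f$ to be positive on the trimming set. Beyond (C1)–(C3), we retain three of these hypotheses:

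- positivity of $f$ on $S$;
- the Hölder continuity in (16), in the weaker form of Condition 2;
- the uniqueness assumption (B.10), which they write out for case (a) and which defines the limiting constants.

The second half of Condition 4 is necessary for (i)–(iv). Boundedness of $f$ follows from their (C1), since on any unit ball $f$ is within a constant of a cubic polynomial and $\int f\le1$. We do not need compact support of $w$, third derivatives, assumption (19), or the restriction $n^{\epsilon-1}\le H\le n^{-\epsilon}$. If $\Gamma_n$ is a grid with polynomially many points, the proof does not use the Hölder condition either.

## 3. Cross-Validated Bandwidths in the Presence of Irrelevant Covariates

Now write $x=(\bar x,\tilde x)$, where $\bar x$ consists of $q_1\ge1$ continuous and $r_1\ge0$ discrete relevant covariates. A bar marks a quantity computed from $(\bar X,Y)$ alone, and a tilde one computed from $\tilde X$ alone. Thus $k=\bar k\tilde k$ and $H=\bar H\tilde H$. Keeping the meaning of $\langle\cdot\rangle$, put $\bar A=\langle\bar B\bar B^\top\rangle$, $\bar V=\langle\bar\Sigma\rangle$ and

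$$\bar\chi(t)=t^\top\bar At+\bar V(t_1\cdots t_{q_1})^{-1/2}.$$

Let $\beta_a$ denote $\beta$ in case (a).

**Condition 5.** *The pair $(\bar X,Y)$ is independent of $\tilde X$, and no discrete component of $\tilde X$ is constant. The kernel is continuous, and $w(0)>w(v)$ for $v\ne0$.*

**Condition 6.** *The set $\Gamma_n$ is non-random. Uniformly on it, $nH\to\infty$, $\max_sh_s\le n^{c_1}$ for some $c_1$, and the response bandwidth tends to zero. If $\langle\beta_a^2\rangle\to0$ along a sequence $\gamma_n\in\Gamma_n$, then the relevant bandwidths tend to zero along it.*

**Condition 7.** *The function $\bar\chi$ has a unique minimizer $t^0$ on $\{t\ge0:t_1\cdots t_{q_1}>0\}$. The set $\Gamma_n$ contains a point $\gamma_n^*$ for which $n^{2/(4+q_1)}\bar z\to t^0$, every irrelevant $h_s\to\infty$, and every irrelevant $\lambda_s\to1$.*

**Theorem 3.1.** *Under Conditions 1, 2 and 5–7, with probability one, $n^{2/(4+q_1)}\bar z(\hat\gamma)\to t^0$. Moreover, $\hat h_s\to\infty$ for each irrelevant continuous covariate and $\hat\lambda_s\to1$ for each irrelevant discrete covariate.*

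This is the counterpart of LLR's Theorem 3.1, with three differences in its wording. First, the last sentence of Condition 6 is their (19) in sequential form, which is how their Lemma B.4 uses it. Second, our $H$ truncates every bandwidth at one, while theirs truncates only the irrelevant ones. The two agree up to constants when the relevant bandwidths are bounded; otherwise their range can contain bandwidths at which almost all kernel windows are empty. Third, we scale $\hat h_0$ by $n^{1/(4+q_1)}$, in agreement with their Theorem 2.2, whereas their Theorem 3.1 prints $n^{2/(4+q_1)}$.

## 4. Conclusion

Under Conditions 1–4, the optimality of cross-validation for conditional CDF estimation follows from one uniform bound, (1), and a Taylor expansion. The bound exploits the boundedness of the smoothed response, so it does not apply as it stands to regression with unbounded errors. We have not revisited LLR's results on asymptotic normality, quantiles, multivariate responses or the summation form of the criterion.

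## Appendix A: Proofs of Theorems 2.1 and 2.2

We begin with some shorthand and two elementary facts.

1. Let $F_i=F(y|X_i)$, $\xi_i=\mathbf I_i(y)-F_i$ and $\mathcal M_i=\mathcal M(X_i)$. We usually suppress $y\in\mathcal Y$. The $L^p$ norm is $\|\cdot\|_p$, with $p\ge2$. Positive constants $c$ and $C$ may depend on $p$ and $\delta$, but not on $n$, $\gamma$, $y$ or the indices.

2. If $G_j$ and $G_j'$ have response bandwidths $b$ and $b'$, then
$$0\le G_j\le C,\qquad \int|G_j-G_j'|M\,dy\le C|b-b'|,\tag{A.1}$$
and $G_j=\mathbf I_j$ when $b=0$. In case (b) this holds because $\int|\mathbf I(Y_j+bv\le y)-\mathbf I(Y_j+b'v\le y)|\,dy=|b-b'||v|$. In case (c) it holds because $|b^d-b'^d|\le|b-b'|$ on $[0,1/2]$. In particular $|\beta|\le C$, so $\zeta\le C$ on $\mathcal G_n$.

3. The integral of $w((\cdot-a)/h)$ over a fixed bounded interval is at most $C\min(h,1)$. Hence, for all $x'$,
$$\int_Sk(x,x')\,dx\le CH.\tag{A.2}$$

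**Rosenthal's Inequality** (Rosenthal (1970)). Independent centered variables $Q_j$ satisfy $E|\sum Q_j|^p\le C\{\sum E|Q_j|^p+(\sum EQ_j^2)^{p/2}\}$. Consequently, if $Q_j$ are independent with $|Q_j|\le C\tau$, $\tau\le1$ and $\sum E|Q_j|\le C$, then

$$\Big\|\sum(Q_j-EQ_j)\Big\|_p\le C\tau^{1/2}.\tag{A.3}$$

**Burkholder's Inequality** (Burkholder (1973)). Martingale differences $D_1,\dots,D_n$ satisfy $\|\sum D_j\|_p\le C\|(\sum D_j^2)^{1/2}\|_p$. By Minkowski's inequality,

$$\Big\|\sum D_j\Big\|_p\le Cn^{1/2}\max_j\|D_j\|_p.\tag{A.4}$$

Let $T$ be a function of the observations $Z_j=(X_j,Y_j)$, and let $T^{(j)}$ be one that does not involve $Z_j$. The difference $E(T|Z_1,\dots,Z_j)-E(T|Z_1,\dots,Z_{j-1})$ is unchanged when $T$ is replaced by $T-T^{(j)}$. Hence (A.4) gives

$$\|T-ET\|_p\le Cn^{1/2}\max_j\|T-T^{(j)}\|_p.\tag{A.5}$$

**Proof of Theorem 2.1.** *Step 1: Removing the denominator.* For $X_i\in S$ and $j\ne i$, define

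$$a_{ij}=\frac{k(X_i,X_j)}{(n-1)\mu(X_i)},\qquad N_i=\sum_{j\ne i}a_{ij}(G_j-F_i),\qquad \Delta_i=1-\sum_{j\ne i}a_{ij}.$$

Set all three to zero if $X_i\notin S$. For $X_i\in S$, the error $e_i=\hat F_{-i}(y|X_i)-F_i$ is bounded by (A.1), and

$$e_i=N_i+e_i\Delta_i.$$

This holds even if the denominator vanishes, for then $N_i=0$ and $\Delta_i=1$. It yields $|e_i|\le|N_i|+C|\Delta_i|$, and therefore

$$|e_i^2-N_i^2|=|e_i\Delta_i|\,|e_i+N_i|\le C|\Delta_i|(N_i^2+\Delta_i^2).$$

Iterating the identity also gives $e_i=N_i(1+\Delta_i+\Delta_i^2)+e_i\Delta_i^3$. Accordingly, let $T_l=n^{-1}\sum_i\mathcal M_i\int\phi_{l,i}M\,dy$, where

$$\phi_{1,i}=N_i^2,\qquad\phi_{2,i}=|\Delta_i|(N_i^2+\Delta_i^2),\qquad\phi_{3,i}=\xi_iN_i(1+\Delta_i+\Delta_i^2).$$

Since $CV-CV_0=n^{-1}\sum_i\mathcal M_i\int(e_i^2-2\xi_ie_i)M\,dy$, we have for every sample

$$|CV-CV_0-T_1+2T_3|\le CT_2.\tag{A.6}$$

*Step 2: Means.* Given $X_i\in S$, $N_i$ is an average of $n-1$ i.i.d. terms with mean $\beta$ and variance $\sigma^2$. Hence $ET_1=R$. Neither $N_i$ nor $\Delta_i$ involves $Y_i$, so $ET_3=0$. Lemma A.1 below and Hölder's inequality give $ET_2\le C\zeta(nH)^{-1/2}$. Taking expectations in (A.6) proves the second assertion of the theorem. For the first, it remains to bound $T_l-ET_l$ uniformly.

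*Step 3: Uniformity.* Use as coordinates $\log h_1,\dots,\log h_q$, $\lambda_1,\dots,\lambda_r$ and the response bandwidth. On $\mathcal G_n$ we have $n^{-1}\le h_s\le n^{c_1}$. Hence $\mathcal G_n$ is covered by at most $n^K$ cubes of side $n^{-6/\alpha}$, for a fixed $K$.

Compare two points of $\mathcal G_n$ in the same cube. By Condition 2 and (A.1), $k$ and $\mu$ change by $O(n^{-6})$, and so does $G_j$ in $L^1(M\,dy)$. Since $\mu\ge c_0/n$, the ratio $k/\mu$ is $O(n)$ and changes by $O(n^{-4})$. The same is then true of $N_i$ and $\Delta_i$, with changes measured in $L^1(M\,dy)$. On this range each $\phi_{l,i}$ has Lipschitz constant $O(n^2)$ in $(N_i,\Delta_i)$. Thus $T_l$ changes by $O(n^{-2})$ for every sample, and so does $ET_l$.

In each cube that meets $\mathcal G_n$, choose a point of $\mathcal G_n$ at which $\zeta$ is at most twice its infimum over that part of $\mathcal G_n$. Apply Lemma A.2 below with $\delta/4$ in place of $\delta$. By Markov's inequality, at each chosen point

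$$P\{|T_l-ET_l|>n^{\delta/2}(\zeta/n)^{1/2}\}\le Cn^{-p\delta/4}.$$

Take $p\delta/4\ge K+2$. By the Borel–Cantelli lemma, almost surely none of these events occurs for large $n$. Since $\zeta\ge1/n$, it follows that $|T_l-ET_l|\le Cn^{\delta/2}(\zeta/n)^{1/2}$ throughout $\mathcal G_n$. Together with (A.6) and Step 2, this proves (1). □

**Lemma A.1.** *On $\mathcal G_n$ we have $a_{ij}\le C/(nH)$. For every $p\ge2$ and every set $J$ of indices other than $i$,*

$$\Big\|\sum_{j\in J}a_{ij}(G_j-F_i)\Big\|_p\le C\zeta^{1/2},\qquad\|\Delta_i\|_p\le C(nH)^{-1/2},\qquad\Big\|\sum_{i:\,i\ne j}a_{ij}\Big\|_p\le C.$$

*Proof.* The bound on $a_{ij}$ follows from $\mu\ge c_0H$. We apply (A.3) with $\tau=1/(nH)$. Given $X_i\in S$, the pairs $(a_{ij},G_j)$ are independent over $j$, and $a_{ij}$ has mean $1/(n-1)$. The first sum has conditional mean $|J|\beta/(n-1)$, and $\Delta_i$ has conditional mean zero. This gives the first two bounds. Given $X_j$, the $a_{ij}$ are independent over $i$, with means at most $C(nH)^{-1}\int_Sk(x,X_j)\,dx\le C/n$ by (A.2). This gives the third. □

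**Lemma A.2.** *On $\mathcal G_n$, for all $p\ge2$, $\delta>0$ and $l=1,2,3$, we have $\|T_l-ET_l\|_p\le Cn^\delta(\zeta/n)^{1/2}$.*

*Proof.* By Minkowski's integral inequality, it suffices to fix $y$ and show that $T=\sum_i\mathcal M_i\phi_{l,i}$ satisfies $\|T-ET\|_p\le Cn^{1/2+\delta}\zeta^{1/2}$.

Let $l=3$. Split $N_i=N_i^<+N_i^>$ according as $j<i$ or $j>i$. The terms $\mathcal M_i\xi_iN_i^<(1+\Delta_i+\Delta_i^2)$ are martingale differences for the $\sigma$-fields generated by $X_1,\dots,X_n,Y_1,\dots,Y_i$. Their $L^p$ norms are at most $C\zeta^{1/2}$ by Lemma A.1 and the Cauchy–Schwarz inequality, so (A.4) applies. For $N_i^>$, reverse the order of the indices.

Let $l=1$ or $2$. Write $\phi_{l,i}=\phi(U_i)$ with $U_i=(N_i,\Delta_i)$. Then $\phi(0)=0$, and $\phi$ has Lipschitz constant at most $C(u+u^2)$ on the disc of radius $u$ about the origin. Let $U_i^{(j)}$ be $U_i$ with the $j$th term deleted from both sums. Then $T^{(j)}=\sum_{i\ne j}\mathcal M_i\phi(U_i^{(j)})$ does not involve $Z_j$. Since $|U_i-U_i^{(j)}|\le Ca_{ij}\le C\zeta^{1/2}$, all these points lie in the disc of radius $U^*=\max_i|U_i|+C\zeta^{1/2}$. Hence

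$$|T-T^{(j)}|\le C(U^*+U^{*2})\Big(U^*+\sum_{i:\,i\ne j}a_{ij}\Big).$$

For every $p'\ge p$, Lemma A.1 gives

$$\big\|\max_i|U_i|\big\|_p\le\Big(\sum_iE|U_i|^{p'}\Big)^{1/p'}\le Cn^{1/p'}\zeta^{1/2}.$$

Thus $\|U^*\|_p\le Cn^{\delta/3}\zeta^{1/2}$ for every $p$. Hölder's inequality, the last bound of Lemma A.1 and $\zeta\le C$ now yield $\|T-T^{(j)}\|_p\le Cn^\delta\zeta^{1/2}$. The lemma follows from (A.5). □

**Proof of Theorem 2.2.** We first draw a consequence of uniqueness; Li & Zhou (2005) give a full characterization. If $V=0$, then $\chi(t^0/2)\le\chi(t^0)$, which contradicts Condition 4. If $t^\top At=0$ for some non-zero $t\ge0$, then $At=0$ because $A$ is positive semidefinite. This gives $\chi(t^0+t)\le\chi(t^0)$, again a contradiction. Hence $V>0$ and, by compactness of the unit sphere, $t^\top At\ge c|t|^2$ for $t\ge0$. The sublevel sets of $\chi$ are therefore compact subsets of $\mathcal T$. With $t=n^{2/(4+q)}z$, we also have

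$$CV_L\ge c\Big(|z|^2+\frac1{nH}\Big),\qquad CV_L=n^{-4/(4+q)}\chi(t)\ge cn^{-4/5}.\tag{A.7}$$

By Lemma A.3 below, $\Gamma_n\subset\mathcal G_n$ for large $n$, with $c_0=\frac12\inf_Sf$. The same lemma and (A.7) give $\zeta\le C\cdot CV_L$ and $R=\{1+o(1)\}CV_L$, uniformly on $\Gamma_n$. Take $\delta=1/20$. The right side of (1), divided by $CV_L$, is at most

$$C(nH)^{-1/2}+Cn^{1/20}(n\,CV_L)^{-1/2}\le C(nH)^{-1/2}+Cn^{-1/20}\to0 .$$

This proves (2).

Let $\hat t=n^{2/(4+q)}z(\hat\gamma)$. From $CV(\hat\gamma)\le CV(\gamma_n^*)+C/n$ and (2) we get $\chi(\hat t)\le\chi(t^0)+o(1)$. Thus $\hat t$ stays in a compact subset of $\mathcal T$, and each of its limit points minimizes $\chi$. Hence $\hat t\to t^0$, which is (i)–(iv).

Finally, $E(CV-CV_0)=E\langle(\hat F_{-1}-F)^2\rangle$ is the IMSE for a sample of size $n-1$. The second assertion of Theorem 2.1, with $n+1$ in place of $n$, therefore gives $IMSE=\{1+o(1)\}CV_L$ uniformly on $\Gamma_n$. Since $\chi(\hat t)\to\min\chi$, the last claim follows. □

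**Lemma A.3.** *Under Conditions 1 and 2, as $z\to0$ and uniformly on $S\times\mathcal Y$,*

$$\mu/H=f+o(1),\qquad\beta=z^\top B+o(|z|),\qquad H\sigma^2=\Sigma+o(1).$$

*Proof.* The quantity $E(|G_1-\mathbf I_1|\mid X_1=x')$ is zero in case (a). It is at most $\int|F(y-h_0v|x')-F(y|x')|w(v)\,dv$ in case (b), and at most $C\lambda_0$ in case (c). So it tends to zero uniformly for $y\in\mathcal Y$ and $x'^c$ near the values occurring in $S$.

Put $W(v)=\prod_sw(v_s)$, $hv=(h_sv_s)_{s\le q}$ and $\Lambda_u=\prod_s\lambda_s^{d_s(x_s^d,u_s)}$. For bounded $\psi$ and $l=1,2$, a change of variables gives

$$H^{-1}E\{k(x,X)^l\psi(X)\}=\sum_{u\in S^d}\Lambda_u^l\int(\psi f)(x^c+hv,u)\,W(v)^l\,dv.\tag{A.8}$$

Here $\Lambda_u=1$ for $u=x^d$, $\Lambda_u=\lambda_s$ for the $u$ appearing in $B_{2s}$, and $\Lambda_u=O(|z|^2)$ otherwise. The limits below follow by dominated convergence. They are uniform because $S$ and $\mathcal Y$ are compact.

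Taking $l=1$ and $\psi=1$ gives $\mu/H\to f$. Taking $l=2$ and $\psi(x')=E[\{G_1-F(y|x)\}^2\mid X_1=x']$ gives the limit $(\int w^2)^qfF(1-F)$, since $G_1$ may be replaced by $\mathbf I_1$. Hence $H(\sigma^2+\beta^2)\to\Sigma$, and $H\beta^2\to0$.

For the bias, take $l=1$ and $\psi(x')=E(G_1|X_1=x')-F(y|x)$, so that (A.8) equals $\beta\mu/H$. The terms with $u\ne x^d$ contribute $f\sum_{s=1}^r\lambda_sB_{2s}+o(|z|)$. In case (a), the term with $u=x^d$ is $\int g(hv)W(v)\,dv$, where

$$g(\theta)=\{F(y|x^c+\theta,x^d)-F(y|x)\}f(x^c+\theta,x^d).$$

This function is bounded, is twice continuously differentiable near zero, and vanishes there. It therefore differs from its second-order Taylor polynomial by $\varepsilon(\theta)|\theta|^2$, where $\varepsilon$ is bounded and tends to zero with $\theta$, uniformly in $(x,y)$. The remainder integrates to $o(|z|)$ because $\kappa_2<\infty$. The linear and mixed terms integrate to zero by symmetry. What is left is

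$$\frac{\kappa_2}2\sum_{s=1}^qh_s^2g_{ss}(0)=f\sum_{s=1}^qh_s^2B_{1s}.$$

In case (b), $E(G_1|X_1=x')=\int F(y-h_0v_0|x')w(v_0)\,dv_0$. So $y$ is one more coordinate in the same expansion, and it adds $fh_0^2B_0$. In case (c), $E(G_1|X_1=x')=F(y|x')+\lambda_0B_0(y|x')+O(\lambda_0^2)$, with $B_0$ bounded and continuous in $x'^c$ near $S$. This adds $f\lambda_0B_0+o(|z|)$. Dividing by $\mu/H$ completes the proof. □

## Appendix B: Proof of Theorem 3.1

The argument is deterministic, given Theorem 2.1. The use of the variance ratio $\tilde R$ is due to Hall, Racine & Li (2004) and Hall, Li & Racine (2007).

**Proof of Theorem 3.1.** *Step 1: The variance ratio.* By independence $f=\bar f\tilde f$, and the two factors inherit Condition 1 on the projections $\bar S$ and $\tilde S$ of $S$. Choose $\epsilon>0$ so that $w\ge c$ on $[-\epsilon,\epsilon]$ and $f\ge c$ whenever the continuous coordinates of a point of $S$ are each moved by at most $\epsilon$. Restricting the expectation to $X^d=x^d$ and $|X_s^c-x_s^c|\le\epsilon\min(h_s,1)$ gives $\mu\ge cH$ on $S$. Thus $\Gamma_n\subset\mathcal G_n$ for large $n$. Fix a sample path on which (1) holds for large $n$ with $\delta=1/20$.

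In the same way, $\nu_l(\tilde x)=E\,\tilde k(\tilde x,\tilde X)^l\ge c\tilde H$ on $\tilde S$ for $l=1,2$. Let $\tilde R=\nu_2/\nu_1^2$. Then $1\le\tilde R\le C/\nu_1\le C/\tilde H$, and independence gives

$$\beta=\bar\beta,\qquad\sigma^2+\beta^2=\tilde R\,(\bar\sigma^2+\bar\beta^2).\tag{B.1}$$

As in the proof of Theorem 2.2, $\bar V>0$, $t^\top\bar At\ge c|t|^2$ for $t\ge0$, and $\bar\chi$ has compact sublevel sets. Write $V(\gamma)=\langle\tilde R\bar\Sigma\rangle=\int\tilde R\,d\omega$, where $\omega$ is a measure on $\tilde S$ with bounded density and total mass $\bar V$. The argument for (A.2) gives $\int\nu_1\,d\omega\le C\tilde H$. By Jensen's inequality,

$$V(\gamma)\ge c\tilde H\int\nu_1^{-2}\,d\omega\ge c/\tilde H.\tag{B.2}$$

*Step 2: Sequences with $\bar z\to0$.* Along any such sequence in $\Gamma_n$, (B.1) and Lemma A.3 for $(\bar X,Y)$ give

$$R=L+o\Big(|\bar z|^2+\frac1{nH}\Big),\qquad L=\bar z^\top\bar A\bar z+\frac{V(\gamma)}{n\bar H}.$$

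By (B.2), $L\ge c\{|\bar z|^2+1/(nH)\}\ge c\zeta$. With $t=n^{2/(4+q_1)}\bar z$,

$$n^{4/(4+q_1)}L=\bar\chi(t)+\frac{V(\gamma)-\bar V}{(t_1\cdots t_{q_1})^{1/2}}\ge\bar\chi(t^0).\tag{B.3}$$

Hence $CV-CV_0=\{1+o(1)\}L$, exactly as for (2). Along $\gamma_n^*$, $\tilde k$ tends boundedly to a positive constant, so $V(\gamma_n^*)\to\bar V$. Therefore

$$n^{4/(4+q_1)}\{CV(\gamma_n^*)-CV_0\}\to\bar\chi(t^0).\tag{B.4}$$

*Step 3: The relevant bandwidths.* Since $\zeta\le C$, the right side of (1) tends to zero uniformly on $\Gamma_n$. At $\hat\gamma$ we thus have

$$\langle\beta^2\rangle\le R\le CV(\gamma_n^*)-CV_0+o(1)\to0.$$

By (A.1), $\langle(\beta-\beta_a)^2\rangle\le C\langle|\beta-\beta_a|\rangle\to0$. Condition 6 then gives $\bar z(\hat\gamma)\to0$, so Step 2 applies to $\hat\gamma$. By (B.4), the left side of (B.3) at $\hat\gamma$ is at most $\bar\chi(t^0)+o(1)$. Because $V(\gamma)\ge\bar V$, this forces first $\hat t\to t^0$ and then $V(\hat\gamma)\to\bar V$.

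*Step 4: The irrelevant bandwidths.* By (B.2), $\tilde H\ge c$ at $\hat\gamma$, so the irrelevant $1/\hat h_s$ are bounded. Take any subsequence along which $1/\hat h_s\to u_s$ and $\hat\lambda_s\to\lambda_s^\infty$ for all irrelevant covariates. Let $\tilde k_\infty$ and $\tilde R_\infty$ be the corresponding kernel and ratio. Bounded convergence gives $\int(\tilde R_\infty-1)\,d\omega=0$, so $\tilde R_\infty(\tilde x)=1$ for some $\tilde x\in\tilde S$. This means that $\tilde k_\infty(\tilde x,\tilde X)$ is almost surely constant.

Every neighborhood of $\tilde x$ has positive probability and $w$ is continuous. Hence the constant is $\tilde k_\infty(\tilde x,\tilde x)=w(0)^{q-q_1}$, and every factor of the kernel equals its maximum almost surely. By Condition 5, this requires $u_s=0$ and $\lambda_s^\infty=1$. As the subsequence was arbitrary, $\hat h_s\to\infty$ and $\hat\lambda_s\to1$ for all irrelevant covariates. □
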